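# Unpaired Joint Distribution Identification via Multi-Scale Image Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the marginal laws of clean and degraded images determine their joint law. The degradation is a local stochastic map that may combine unknown blur, nonlinear processing, downsampling and biased, signal-dependent, correlated noise. Suppose that the images are generated from a Gaussian field with a non-even power-law exponent, and that the degradation responds to global offsets of this field. We prove that the marginals determine the joint law up to an all-pass filter. This fails for even exponents and for Markov random fields. For quantized images the only ambiguity is a translation. Under a first-order response condition, the joint error is at most a constant times the marginal error, which gives the parametric rate from unpaired samples. Finally, a generic stationary law of digital images identifies every local degradation up to translation.

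## 1 Introduction

Restoration networks are trained on pairs of clean and degraded images, and such pairs are often unavailable. Unpaired methods learn a degradation model from separate samples of the clean law $q_X$ and the degraded law $q_Y$, and use it to synthesize pairs [1–4].

In mathematical terms, these methods seek a kernel $p(\cdot\mid x)$ satisfying
$$
\int p(\cdot\mid x)\,q_X(\mathrm dx)=q_Y, \tag{1}
$$
in the hope that $q_X(x)p(y\mid x)$ is the true law $q_{X,Y}$. Equation (1) has many solutions. Zou, Zhang, Shen and Bao [1] select one by exploiting the agreement of clean and noisy images at coarse scales. Their error bound [1, Theorem 1] contains an expectation under the unknown coupling, and they show that exact domain consistency conflicts with information preservation [1, Proposition 3]. This leaves open whether multi-scale structure actually determines the coupling.

We show that it does when the degradation is local. The correlations between distant patches of the degraded image have an expansion in powers of the distance, and this expansion encodes the degradation down to the pixel scale. The contributions are as follows.

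**(i)** For images generated from a power-law Gaussian field, and a degradation that responds to global offsets, every local solution of (1) gives the true joint law up to an all-pass filter (Theorem 2). No linearity, smoothness, injectivity or centering is assumed. The result holds for every exponent in $(0,d)$ except the even integers, where it is false (Proposition 4).

**(ii)** For quantized images the filter is a translation. Under a first-order response condition, the joint error is bounded by a multiple of the marginal error, with no paired term (Theorem 3). Marginal matching then converges at the rate $n^{-1/2}$.

**(iii)** A dense $G_\delta$ set of stationary laws on any finite alphabet identifies all local degradations up to translation (Theorem 4). This statement involves neither a Gaussian model nor a response condition.

## 2 Related Works

**Unpaired joint distribution modeling.** LUD-VAE [2] and LUD-MSR [1] rest on an inference invariance condition for paired images. LUD-DIF [3] bounds the bias of a surrogate coupling that is exact for white Gaussian noise. Deterministic translations have been identified from Jacobian sparsity and one aligned pair [5], and generically among isomorphisms of metric measure spaces [6].

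**Degradation modeling.** The closest result is [4, Proposition 3.1]. It identifies a linear operator under known Gaussian noise, up to an orthogonal map of the whitened image. Cao et al. [7] treat prescribed finite-dimensional families. In nonlinear ICA, Hälvä et al. [8, 9] use spatial or temporal dependence to identify injective, pointwise mixing maps under additive noise. To our knowledge, no earlier result covers general local stochastic maps.

**Multi-scale image statistics.** Natural images have power spectra close to $|\omega|^{-1.8}$ [10]. The leading large-scale behavior of functions of such Gaussian fields is classical [11]. Our expansion to all orders uses Price's identity [12] and follows the operator expansions of field theory. Proposition 2(i) is an elementary form of the antilocality of the fractional Laplacian, which also drives [13]. Proposition 3 builds on the small entropy cost of shifting a long-range field [14]. The use of Hilbert's basis theorem to select finitely many moments follows [15].

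## 3 Methodology

We first specify the models, then attach a multi-scale representation to each local statistic, and finally identify the joint law.

Images are fields on $\mathbb Z^d$, $d\ge2$, with values in standard Borel spaces. We write $(T^tx)_a=x_{a+t}$ and $B_r=\{-r,\dots,r\}^d$. A *local function* is a bounded measurable function of finitely many pixels. A vector $c\in\mathbb R^m$ also denotes the constant field with that value.

### 3.1 The Image and Degradation Models

For a Markov kernel $W$ between images, let $Wg(x)=\int g(y)\,W(\mathrm dy\mid x)$. We call $W$ a *local channel* with stride $N\ge1$ and range $r$ if the following hold for local functions.

- **(W1)** $W(g\circ T^t)=(Wg)\circ T^{Nt}$.
- **(W2)** If $g$ depends only on the pixels in $\Lambda$, then $Wg$ depends only on those in $N\Lambda+B_r$.
- **(W3)** If $g_1,g_2$ depend on sets at sup-distance greater than $r$, then $W(g_1g_2)=Wg_1\cdot Wg_2$.

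Every model $Y_t=\Psi\big((X_a,\xi_a)_{a\in Nt+B_\rho}\big)$ with measurable $\Psi$ and independent i.i.d. noise $\xi$ is a local channel. This includes the clean-to-noisy pipeline of [1] with convolutional networks and a fixed degradation level. Color mosaics and block compression are covered by grouping output pixels into blocks.

**Assumption 1.** The field $Z$ is centered, stationary, Gaussian and $\mathbb R^m$-valued, with $\mathbb E Z_tZ_0^\top=C(t)\Sigma$ and $\Sigma\succ0$. The spectral density $s$ of $C$ is smooth and positive on $\mathbb T^d\setminus\{0\}$, and
$$
\lambda^\beta s(\lambda\omega)\longrightarrow s_0|\omega|^{-\beta}\quad\text{in }C^\infty_{\rm loc}(\mathbb R^d\setminus\{0\})\text{ as }\lambda\downarrow0 .
$$
Here $s_0>0$, $0<\beta<d$, and $\beta$ is not an even integer. We set $\alpha=d-\beta$.

This assumption is in force whenever $Z$ appears. The clean image is $X_t=\Phi(T^tZ)$, where $\Phi$ is measurable and depends on finitely many pixels. A local channel acting on $X$ is also a local channel acting on $Z$, so we first take $Z$ as the input.

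For a local function $f$, put
$$
F(h)=\mathbb E f(Z+h).
$$
The same convention relates $f_j,f',\dot f$ to $F_j,F',\dot F$. The function $F$ is the convolution of $f$ with a nondegenerate Gaussian density. It is therefore Lipschitz and entire, and it determines $f$ almost everywhere.

A family $(f_j)$ has *full rank at* $c\in\mathbb R^m$ if the gradients of the maps $c\mapsto F_j(c)$ span $\mathbb R^m$ at that point. A channel is *responsive at* $c$ if the family $(Wg)_g$ has full rank there. It is *responsive* if this holds for some $c$.

*Remark.* For $d=2$, every $\beta\in(0,2)$ is allowed. For $m=1$, responsiveness says only that some global change of brightness alters the output law. It is a weak form of the coarse-scale agreement used in [1]. Responsiveness at $0$ can be read from $q_Y$. Indeed, for a vector $g$ of local statistics and $t\neq0$, Proposition 1 gives
$$
\operatorname{Cov}\big(g(T^{Lt}Y),g(Y)\big)=C(NLt)\,\big(J\Sigma J^\top+o(1)\big),
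$$
where $J$ is the Jacobian of $c\mapsto\mathbb E\,Wg(Z+c)$ at $0$.

A *finite filter* is a map $(Ph)_t=\sum_aP_ah_{t+a}$ with finitely many real scalar or matrix coefficients. Its transfer function is $P(\zeta)=\sum_aP_ae^{a\cdot\zeta}$. An *all-pass filter* is a Fourier multiplier $U=P_1/P_0$, with $P_1$ a matrix finite filter and $P_0\neq0$ a scalar one, such that
$$
U(i\omega)\,\Sigma\,U(i\omega)^*=\Sigma\quad\text{for a.e. }\omega .
$$
Then $UZ$ has the same law as $Z$.

### 3.2 The Multi-Scale Representation of Local Statistics

Insert a polynomial $h(t)=\sum_\gamma\phi_\gamma t^\gamma/\gamma!$ into $F$, where $\phi_\gamma=(\phi_\gamma^\mu)_{\mu\le m}$. Let $[f]$ be the resulting Taylor series in the variables $\phi_\gamma^\mu$. We give $\phi^\mu_\gamma$ the *weight* $\Delta+|\gamma|$, where $\Delta=\alpha/2$. The weight of a monomial is the sum of the weights of its factors, and its *degree* is their number. Only finitely many monomials lie below any given weight.

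Let $\mathsf C$ be a smooth matrix kernel with $\mathsf C(-t)=\mathsf C(t)^\top$. For monomials $O_1,\dots,O_k$ and distinct points $\mathbf t=(t_1,\dots,t_k)$, define
$$
\langle O_1,\dots,O_k\rangle_{\mathsf C}(\mathbf t)
$$
as a sum over all complete pairings of their factors in which no pair lies within one monomial. Each pairing contributes the product of the values of its pairs. A pair joining $\phi_\gamma^\mu$ in $O_i$ to $\phi_\delta^{\mu'}$ in $O_j$ has the value $(-1)^{|\delta|}\partial^{\gamma+\delta}\mathsf C^{\mu\mu'}(t_i-t_j)$. We extend the bracket multilinearly, and identify scalar kernels with multiples of $I$.

**Proposition 1.** *The covariance $C$ extends to a smooth even function on $\mathbb R^d$. After a linear change of coordinates in $\mathbb R^m$, we may take $\Sigma=I$ and*
$$
L^\alpha C(Lt)\to K(t):=|t|^{-\alpha}\quad\text{in }C^\infty_{\rm loc}(\mathbb R^d\setminus\{0\}).
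$$
*For local $f_1,\dots,f_k$, distinct $t_i\in\mathbb Z^d$ and integers $L\to\infty$,*
$$
\mathbb E\prod_{i=1}^kf_i(T^{Lt_i}Z)\sim\langle[f_1],\dots,[f_k]\rangle_C(L\mathbf t). \tag{2}
$$
*This means that keeping the tuples of monomials of total weight at most $w$ leaves an error $o(L^{-w})$. A tuple of total weight $w$ contributes $L^{-w}\big(\langle O_1,\dots,O_k\rangle_K(\mathbf t)+o(1)\big)$.*

Appendix A contains the proof. We use these coordinates for the rest of Section 3.

A *star with center* $t_i$ is a bracket $\langle\cdots\rangle_K(t_0,\dots,t_n)$ with a polynomial homogeneous of degree $n$ in slot $i$, and linear forms in $\phi_0$ in the other $n$ slots.

**Proposition 2.** *(i) The functions $\partial^\gamma K$ are linearly independent on $\mathbb R^d\setminus\{0\}$.*

*(ii) If $O$ is homogeneous of degree $n$ and $\langle O,\phi_0^{\mu_1},\dots,\phi_0^{\mu_n}\rangle_K\equiv0$ for all $\mu_1,\dots,\mu_n$, then $O=0$.*

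*(iii) Let $n\ge2$, and let $S_i$ be a star with center $t_i$. If $S_0+\dots+S_n\equiv0$, then every $S_i\equiv0$.*

The proof is in Appendix B. Part (iii) fails for $n=1$, which is why a linear ambiguity remains below.

The *distant moments* of a family $(f_j)$ are the quantities $\mathbb E\prod_{i\le k}f_{j_i}(T^{Lt_i}Z)$, with $k\ge1$ and distinct $t_i\in N\mathbb Z^d$. Statements about them are required only for large $L$, with a threshold that may depend on the indices and points.

**Theorem 1.** *Let $(f_j)$, $(f_j')$ and $(\dot f_j)$ be families of local functions, and let $(f_j)$ have full rank at $0$.*

*(i) If $(f_j)$ and $(f'_j)$ have the same distant moments, there is an all-pass filter $U$ such that*
$$
F_j'(h)=F_j(Uh)\quad\text{for all }j\text{ and }h\in\ell^2. \tag{3}
$$

*(ii) If the distant moments of $(f_j+\varepsilon\dot f_j)$ have zero derivative at $\varepsilon=0$, there are a scalar finite filter $P_0\ne0$ and a matrix finite filter $\dot P$ such that*
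$$
\dot F_j(P_0h)=\mathrm dF_j(P_0h)[\dot Ph]\quad\text{for all }j\text{ and }h. \tag{4}
$$

*Proof.* We treat both parts together. For part (ii), put $f'_j=f_j+\varepsilon\dot f_j$ and compute with coefficients in $\mathbb R[\varepsilon]/(\varepsilon^2)$. The distant moments then agree, and Proposition 2 applies to each of the two components.

The proof has four steps: (a) define $U$ from the linear terms of $m$ statistics; (b) control its failure to be all-pass; (c) exclude nonlinear corrections; (d) pass to all statistics. The leading coefficients below are homogeneous and continuous in $\mathbf t$. If they vanish on all distinct lattice tuples, they therefore vanish identically.

**(a)** Equality of distant moments is preserved by taking the same real affine combinations of both families. By the rank condition, there are $m$ such combinations whose series are
$$
G=A(\partial)\phi+(\text{degree}\ge2),\qquad G'=A'(\partial)\phi+(\text{degree}\ge2),\qquad A(0)=I .
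$$
Here $A,A'$ are transfer functions of finite filters, and $\partial^\gamma\phi$ means $\phi_\gamma$. The constant term of $G'$ vanishes because the first moments agree.

Set $U=A^{-1}A'=\sum_\delta U_\delta\zeta^\delta$. Let $O\circ U$ denote the substitution $\phi_\gamma\mapsto\sum_\delta U_\delta\phi_{\gamma+\delta}$. It preserves degrees and does not lower weights. The definition of the bracket gives, to all orders,
$$
\langle O_1\circ U,\dots,O_k\circ U\rangle_C=\langle O_1,\dots,O_k\rangle_{C+V(\partial)C},\qquad V(\zeta)=U(\zeta)U(-\zeta)^\top-I. \tag{5}
$$
The remainder $R=G'-G\circ U$ contains only monomials of degree at least two. Let $w\ge2\Delta$ be its lowest weight, and let $v$ be the order of vanishing of $V$ at $0$. Either may be infinite. Brackets of vectors below range over all choices of components.

**(b)** We claim that $v\ge w$. A two-point bracket pairs only monomials of equal degree. Hence, at $L\mathbf t$,
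$$
\langle G',G'\rangle_C-\langle G\circ U,G\circ U\rangle_C=O(L^{-w-\alpha}).
$$
Suppose $v<w$, and let $V_v\ne0$ be the lowest homogeneous part of $V$. Since $G$ equals $\phi_0$ plus terms of higher weight, (5) gives
$$
\langle G\circ U,G\circ U\rangle_C-\langle G,G\rangle_C=L^{-\alpha-v}\big(V_v(\partial)K(t_1-t_2)+o(1)\big).
$$
The two differences sum to zero to all orders. Thus $V_v(\partial)K=0$, contradicting Proposition 2(i).

**(c)** Suppose $w<\infty$. Let $n\ge2$ be the least degree among the monomials of weight $w$ in $R$. Let $R_*\neq0$ be the part of $R$ with weight $w$ and degree $n$. Consider brackets at $n+1$ points. By (5) and step (b),
$$
\langle G\circ U,\dots,G\circ U\rangle_C-\langle G,\dots,G\rangle_C=O(L^{-(n+1)\Delta-v})=o(L^{-n\Delta-w}).
$$
Equality of distant moments then yields
$$
\langle G',\dots,G'\rangle_C-\langle G\circ U,\dots,G\circ U\rangle_C=o(L^{-n\Delta-w}). \tag{6}
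$$
Expand (6) using $G'=G\circ U+R$. Terms with two or more factors $R$ have weight greater than $n\Delta+w$. A term of weight exactly $n\Delta+w$ has the weight-$w$ part of $R$ in one slot and $U(0)\phi_0$ in the other $n$ slots. Monomials of degree above $n$ cannot then be completely paired.

The coefficient of $L^{-n\Delta-w}$ in (6) is therefore a sum of $n+1$ stars, one at each center, built from $R_*$. By Proposition 2(iii), each vanishes. Moreover $U(0)$ is invertible, because $v>0$. Proposition 2(ii) gives $R_*=0$, a contradiction. Hence $G'=G\circ U$, and step (b) gives $V=0$.

**(d)** Fix $j$ and put $R_j=[f_j']-[f_j]\circ U$. By (5), the bracket $\langle R_j,G\circ U,\dots,G\circ U\rangle_C$ vanishes to all orders, for any number of copies of $G\circ U$. If $R_j\ne0$, let $n\ge0$ be the least degree in its part of lowest weight, and use $n$ copies. The leading coefficient is a single star, and its vanishing contradicts Proposition 2(ii). Thus $[f'_j]=[f_j]\circ U$.

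Put $P_0=\det A$ and $P_1=\operatorname{adj}(A)A'$. Then $[f_j']\circ P_0=[f_j]\circ P_1$, so analyticity gives
$$
F'_j(P_0h)=F_j(P_1h)
$$
for polynomial $h$. Both sides involve finitely many pixels, so by interpolation the identity holds for every $h$.

In part (i), $V=0$ says that $U=P_1/P_0$ is all-pass. The identity extends to (3) because $P_0\ell^2$ is dense in $\ell^2$. In part (ii), $P_1=P_0I+\varepsilon\dot P$, and the coefficient of $\varepsilon$ is (4). ∎

We record a consequence of (3):
$$
f_j'(Z)=f_j(UZ)\quad\text{a.s.} \tag{7}
$$
Since $s$ is bounded below, each $h\in\ell^2$ has the form $h_t=\mathbb E[Z_t\xi]$, with $\xi$ in the closed linear span of $Z$. These $\xi$ are dense in that span. Tilting by $e^{\xi-\mathbb E\xi^2/2}$ shifts $(Z,UZ)$ by $(h,Uh)$, so (3) makes $f'_j(Z)-f_j(UZ)$ orthogonal to all these exponentials. They span a dense subspace of $L^2$ [16], which proves (7).

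### 3.3 Identification of the Joint Distribution

Let $W,W'$ be local channels with a common stride, and let $Y,Y'$ be their outputs on the input $Z$. Let $\nu_c,\nu'_c$ be their output laws on the input $Z+c$. The next result lets us move to an offset at which the rank is full.

**Proposition 3.** *If $\nu_0=\nu_0'$, there is $\kappa<\infty$ such that every $c\in\mathbb R^m$ admits $c'$ with $\nu_c=\nu'_{c'}$ and $|c'|\le\kappa|c|$.*

The proof is in Appendix C.

**Theorem 2.** *Under Assumption 1, let $W$ be a responsive local channel, and let $W'$ be any local channel with the same stride. Then $Y'$ and $Y$ have the same law if and only if there is an all-pass filter $U$ such that*
$$
(UZ,Y')\overset{d}{=}(Z,Y).
$$
*In that case $W'g(Z)=Wg(UZ)$ a.s. for every local $g$.*

*Proof.* Sufficiency is immediate. For necessity, write $f_g=Wg$ and $f'_g=W'g$. Choose $g_1,\dots,g_m$ and $c_*$ such that $(f_{g_i})$ has full rank at $c_*$. By analyticity it has full rank along a sequence $c_k\to0$. Proposition 3 gives $c_k'\to0$ with $\nu_{c_k}=\nu'_{c'_k}$.

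By (W1) and (W3), the families $f_g(c_k+\cdot)$ and $f'_g(c_k'+\cdot)$ have the same distant moments. Theorem 1 gives all-pass filters $U_k$ with
$$
F'_g(c'_k+h)=F_g(c_k+U_kh)\quad\text{for all }g\text{ and }h\in\ell^2. \tag{8}
$$

We next extract a limit. Let $B$ be a finite set containing the pixels on which the $f_{g_i}$ and $f'_{g_i}$ depend. Since $U_k$ is unitary on $\ell^2$, some $h$ satisfies $c_k+U_kh=c_*$ on $B$. Differentiating (8) at this $h$ gives
$$
A_*U_k=A'_k .
$$
Here $A_*$ is the derivative of $(F_{g_i})_i$ at $c_*$, and $A'_k$ is the derivative of $(F'_{g_i})_i$ at some point. Both are finite filters supported in $B$, and $\det A_*(0)\ne0$. The coefficients of $A'_k$ are bounded because the $F'_{g_i}$ are Lipschitz.

Along a subsequence, $U_k(i\omega)$ thus converges almost everywhere to an all-pass filter $U=A_*^{-1}A'_\infty$. Dominated convergence gives $U_kh\to Uh$ in $\ell^2$. Hence (8) yields (3), and so (7). For every bounded measurable $\psi$,
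$$
\mathbb E\,\psi(UZ)g(Y')=\mathbb E\,\psi(UZ)f_g(UZ)=\mathbb E\,\psi(Z)g(Y).\qquad∎
$$

*Remark.* The filter cannot be omitted. For $m=1$, reflecting the kernel of an initial blur leaves the output law unchanged. Theorem 2 says that linear ambiguities of this kind are the only ones.

Locality alone does not give identification.

**Proposition 4.** *Let $X$ be stationary. Suppose the conditional law of $X_0$ given all other pixels depends only on those in some $B_\rho$, and is not a.s. a point mass. Then some local channel has an output $Y'\overset d=X$ that is not a function of $X$. In particular, Theorem 2 fails for every even $\beta\in(0,d)$.*

The proof is in Appendix D.

## 4 Theoretical Analysis for Digital Images

We return to the original coordinates of $Z$. Let $\mathcal Q$ quantize each component $Z_t^\mu$ at a finite set of thresholds $\Theta_\mu$. We call $X$ a *digital multi-scale image* if:

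- $X_t=\Phi(T^t\mathcal Q(Z))$, where $\Phi$ depends on finitely many pixels;
- all entries of $\Sigma$ are nonzero;
- the numbers $|\theta|/\sqrt{\Sigma_{\mu\mu}}$, over all pairs $(\mu,\theta)$ with $\theta\in\Theta_\mu$, are nonzero and distinct.

The last two conditions hold for almost every choice of parameters. In this section, channels act on $X$ and have finite output alphabets. We write $\mathcal L$ for the law of a random element.

**Theorem 3.** *Let $X$ be a digital multi-scale image, and let $W$ be a local channel with stride $N$ and range $r$.*

*(i) Suppose $W$ is responsive. If a local channel $W'$ with stride $N$ has the same output law, then $(T^aX,Y')\overset d=(X,Y)$ for some $a\in\mathbb Z^d$.*

*(ii) Suppose $W$ is responsive at $0$. For every finite window $\Lambda$, there are a finite window $D$ and $\kappa<\infty$ such that every local channel $W'$ with stride $N$ and range $r$ satisfies*
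$$
\inf_{a\in\mathbb Z^d}\big\|\mathcal L(T^aX,Y'_\Lambda)-\mathcal L(X,Y_\Lambda)\big\|_{\rm TV}\le\kappa\,\big\|\mathcal L(Y'_D)-\mathcal L(Y_D)\big\|_{\rm TV}. \tag{9}
$$

*Proof.* Call a local function of $\mathcal Q(z)$ a *step function*. We show that step functions (a) allow only translations in (7) and (b) allow no nonzero perturbation in (4). Step (c) deduces (9).

**(a)** Let (7) hold for step functions, with $(f_j)$ of full rank at some point. Fix a component $\mu$. Some $f_j$ jumps across an open piece of a hyperplane $\{z_b^\mu=\theta\}$, since otherwise no $F_j(c)$ would depend on $c^\mu$.

Realize the finitely many Gaussian variables in (7) as linear forms of one standard Gaussian vector. The forms given by $UZ$ are linearly independent, so $f_j(UZ)$ jumps across an open piece of $\{(UZ)^\mu_b=\theta\}$. By (7), this hyperplane must be one of the hyperplanes $\{Z^{\mu'}_{b'}=\theta'\}$. Comparing distances to the origin gives $(\mu',\theta')=(\mu,\theta)$. Since $\theta\neq0$, we obtain $(UZ)_b^\mu=Z^\mu_{b'}$.

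By stationarity, $U$ translates each component $\mu$ by some vector $a_\mu$. The identity $U\Sigma U^*=\Sigma$ forces these vectors to agree. Thus $U=T^a$. Together with Theorem 2, this proves (i).

**(b)** Let (4) hold for step functions $f,\dot f$ depending on a finite set $B$. The map $h\mapsto(P_0h)_B$ is onto, because convolution of finitely supported sequences has no zero divisors. Choosing a linear right inverse gives
$$
\dot F(z)=\nabla F(z)\cdot Hz,\qquad z\in(\mathbb R^m)^B,
$$
for some matrix $H$.

Let $\varphi$ be the density of $Z_B$ and $\Gamma$ its covariance. Every tempered distribution $\psi$ satisfies $z(\psi*\varphi)=((z-\Gamma\nabla)\psi)*\varphi$, and convolution with $\varphi$ is injective. Hence
$$
\dot f=\sum_{u,u'}H_{uu'}\,(z-\Gamma\nabla)_{u'}\,\partial_uf
$$
as distributions. The right side vanishes inside each quantization cell. Therefore $\dot f=0$.

**(c)** Enlarge $\Lambda$ so that statistics on $\Lambda$ give full rank at $0$. Consider stochastic matrices $M(y\mid x)$, where $y$ is an output patch on $\Lambda$ and $x$ is an input patch on $N\Lambda+B_r$ of positive probability. Set $f_y^M(Z)=M(y\mid X_{N\Lambda+B_r})$, and let $M_0$ be the matrix of $W$.

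For each finite list $\lambda=(y_i,t_i)_i$ whose sets $\Lambda+t_i$ are pairwise more than $r$ apart, define
$$
\Pi_\lambda(M)=\mathbb E\prod_if^M_{y_i}(T^{Nt_i}Z)-\mathbb E\prod_if^{M_0}_{y_i}(T^{Nt_i}Z).
$$
These are polynomials in $M$. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. Collect these in a map $\Pi$, and let $D$ contain their sets $\Lambda+t_i$. If $M'$ is the matrix of $W'$, then (W1) and (W3) give
$$
\|\Pi(M')\|_\infty\le\|\mathcal L(Y'_D)-\mathcal L(Y_D)\|_{\rm TV}. \tag{10}
$$

Suppose $\Pi(M)=0$. Then every $\Pi_\lambda(M)$ vanishes. Theorem 1(i) and step (a) show that $f^M_y=f_y^{M_0}\circ T^a$ for some $a$ and all $y$. In particular, $(f^M_y)$ has full rank at $0$.

Suppose also that $\mathrm d\Pi(M)\dot M=0$. By the product rule, every member of the ideal has zero derivative at $M$ along $\dot M$. Theorem 1(ii) and step (b) give $\dot M=0$.

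Thus $\Pi$ is an immersion at each of its stochastic zeros. Near these zeros, and by compactness on the whole set of stochastic matrices, the distance to the zero set is at most a constant times $\|\Pi\|_\infty$. The left side of (9) is at most a constant times this distance. Now apply (10). ∎

Unlike the bound in [1], the right side of (9) can be estimated from unpaired data. Take $n$ independent clean patches on $ND+B_r$ and $n$ independent degraded patches on $D$, with empirical laws $\hat q_X,\hat q_Y$. Let $\widehat W$ minimize $\|\hat q_XW'-\hat q_Y\|_{\rm TV}$ over local channels with stride $N$ and range $r$. These channels form a compact set under convergence of all patch matrices, so a minimizer exists.

**Corollary 1.** *In the setting of Theorem 3(ii), the left side of (9) for $W'=\widehat W$ has expectation $O(n^{-1/2})$.*

*Proof.* Minimality and the triangle inequality give, on these windows,
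$$
\|q_X\widehat W-q_Y\|_{\rm TV}\le2\|\hat q_X-q_X\|_{\rm TV}+2\|\hat q_Y-q_Y\|_{\rm TV}.
$$
The patch spaces are finite, so both terms have expectation $O(n^{-1/2})$. ∎

This is the order achieved by the empirical law of $n$ paired patches. The estimator does not use $Z$, $\Phi$ or $\beta$.

We finally remove the image model and the response condition. Call a stationary law $q$ on a finite alphabet *identifying* if any two local channels with a common stride and $qW=qW'$ satisfy
$$
W'(\cdot\mid x)=W(\cdot\mid T^ax)\quad\text{for some }a\in\mathbb Z^d\text{ and all }x .
$$
We need one special family of fields, treated in Appendix E.

**Proposition 5.** *Let $m=1$ and $C(t)=\mathbf 1_{t=0}+\eta(1+|t|^2)^{-\alpha/2}$, with $\eta>0$ and irrational $\alpha\in(0,1)$. Then Assumption 1 holds. Moreover, a local $f$ with $\operatorname{Cov}(f(Z),f(T^{LNe_1}Z))=0$ for all large $L$ is a.s. constant.*

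**Theorem 4.** *For every finite alphabet, the identifying laws form a dense $G_\delta$ subset of the stationary laws in the weak topology.*

*Proof.* We (a) exhibit identifying laws, (b) show that they are dense, and (c) verify the $G_\delta$ property.

**(a)** Let $X$ be a digital multi-scale image with full support, built on a field from Proposition 5. Suppose $W$ is not responsive. Since $m=1$, the law $\nu_c$ does not depend on $c$. As $c\to+\infty$, the field $\mathcal Q(Z+c)$ tends to a constant field. By (W3), $\nu_0$ is therefore finitely dependent. Proposition 5 and full support show that every $Wg$ is constant.

Two non-responsive channels with the same output law are thus equal. If either channel is responsive, Theorem 3(i) applies, and full support turns its conclusion into an identity for all $x$. Hence $q_X$ is identifying.

**(b)** Fix a stationary law $q$ and a window $B_\ell$. Give each site, independently, three independent labels:

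- a seed flag, present with probability $J/|B_M|$;
- a sample of $q$ on $B_M$;
- an overriding symbol, present with probability $\delta>0$ and chosen uniformly.

Let $X_t$ be the overriding symbol at $t$ if there is one. Otherwise, take the lexicographically first seed $u\in t+B_M$, and let $X_t$ be the value of its sample at $t-u$. If there is no such seed, use a fixed symbol.

This field has full support. Its restriction to $B_\ell$ has law $q$ conditionally on the following event: there is a seed in $B_{M-\ell}$, none in $B_{M+\ell}\setminus B_{M-\ell}$, and no override in $B_\ell$. The event fails with probability at most $e^{-J}+O(J\ell/M)+\delta|B_\ell|$, which can be made arbitrarily small.

The labels take finitely many values, so they can be obtained by quantizing i.i.d. standard Gaussians. Perturb the thresholds to have distinct nonzero absolute values, and replace the Gaussians by the field of Proposition 5 with small $\eta$. The law on $B_\ell$ changes arbitrarily little, and the support remains full. The resulting law is identifying by (a).

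**(c)** For two channels and a window $\Lambda$, set
$$
\rho_\Lambda(a)=\max_{y_\Lambda,\,x}\big|W'(y_\Lambda\mid x)-W(y_\Lambda\mid T^ax)\big| .
$$
Fix a stride, a range, an output alphabet, $\Lambda$ and $k\ge1$. Consider the laws $q$ admitting channels with $qW=qW'$ and $\rho_\Lambda(a)\ge1/k$ for all $a$. This set is closed, because the channels form a compact set and $(q,W)\mapsto qW$ is continuous. It contains no identifying law.

Suppose $q$ avoids these countably many closed sets, and let $qW=qW'$. Each $\rho_\Lambda$ has infimum zero and is constant for large $|a|$, so it has a zero. If $W$ ignores its input, this gives $W'=W$. Otherwise the zero is unique for large $\Lambda$, since a nonconstant local function is not invariant under any nonzero translation. A zero for one window is a zero for all smaller windows. Hence one $a$ works for every $\Lambda$, and $q$ is identifying. ∎

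## 5 Conclusion

For responsive local degradations, power-law image statistics reduce the ambiguity of unpaired learning to an all-pass filter, and quantization reduces it to a translation. Under a first-order response condition, marginal matching attains the parametric rate. Markov image models do not identify even the identity channel, whereas generic stationary laws identify every local channel.

The results assume stationarity and exactly finite range. The window $D$ and the constant $\kappa$ in (9) depend on the source and the channel, and the proof does not bound them. Effective bounds and efficient algorithms remain open.

## Appendix A. Proof of Proposition 1

Choose an even $\chi\in C_c^\infty(\mathbb R^d)$ whose $2\pi\mathbb Z^d$-translates sum to one. Require $\chi=1$ near $0$ and $\chi=0$ near the other points of $2\pi\mathbb Z^d$. Then $C(t)=(2\pi)^{-d}\int\chi s\,e^{it\cdot\omega}\,\mathrm d\omega$ is a smooth extension, and
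$$
\partial_t^\gamma\big[L^\alpha C(Lt)\big]=(2\pi)^{-d}\int(i\xi)^\gamma\chi(\xi/L)\,L^{-\beta}s(\xi/L)\,e^{it\cdot\xi}\,\mathrm d\xi .
$$
By Assumption 1, the derivatives of order $k$ of the amplitude are $O(|\xi|^{|\gamma|-\beta-k})$, uniformly in $L$. Split the integral smoothly at $|\xi|\approx1$, and integrate the outer part by parts repeatedly. Dominated convergence gives locally uniform convergence for $t\ne0$. The limit is the corresponding derivative of the Fourier transform of $s_0|\xi|^{-\beta}$, which is a positive multiple of $K$. Whitening and rescaling $Z$ give the stated normalization.

Let all $f_i$ depend on a finite set $B$. The covariance of $(Z_{Lt_i+B})_i$ has fixed nondegenerate diagonal blocks, and off-diagonal entries of size $O(L^{-\alpha})$. Differentiating a Gaussian density in an off-diagonal covariance entry equals differentiating it once in each of the two corresponding variables [12]. Taylor's formula in these entries gives
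$$
\mathbb E\prod_if_i(T^{Lt_i}Z)=\sum_{n\le M}\frac{\mathcal D^n}{n!}\prod_iF_i(h^i)\Big|_{h=0}+O(L^{-\alpha(M+1)}), \tag{11}
$$
where
$$
\mathcal D=\sum_{i<j}\sum_{a,b\in B}C\big(L(t_i-t_j)+a-b\big)\,\nabla_{h^i_a}\cdot\nabla_{h^j_b}.
$$
Expand $C$ in $a$ and $b$ to total order $M$, with error $O(L^{-\alpha-M-1})$. By the chain rule, $\sum_a(a^\gamma/\gamma!)\nabla_{h_a}=\nabla_{\phi_\gamma}$. The powers of $\mathcal D$ then enumerate exactly the pairings in the bracket. Taking $M$ large proves (2). The last claim follows from $L^{\alpha+|\gamma|}(\partial^\gamma C)(Lt)\to\partial^\gamma K(t)$. ∎

## Appendix B. Proof of Proposition 2

**(i)** If $p(\partial)K$ vanishes off the origin, its Fourier transform is a polynomial. This transform is a nonzero multiple of $p(i\omega)|\omega|^{-\beta}$. Since $\beta$ is not even, $|\omega|^\beta$ is not a rational function. Hence $p=0$.

**(ii)** Write $O=\frac1{n!}\sum o^{\mu_1\dots\mu_n}_{\gamma_1\dots\gamma_n}\prod_j\phi^{\mu_j}_{\gamma_j}$ with symmetric coefficients. The bracket equals
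$$
\sum_{\gamma_1,\dots,\gamma_n}o^{\mu_1\dots\mu_n}_{\gamma_1\dots\gamma_n}\prod_{j=1}^n\partial^{\gamma_j}K(t_0-t_j).
$$
The differences $t_0-t_j$ are independent variables, so (i) applies to each in turn.

**(iii)** The star $S_i$ is a finite linear combination of products $\prod_{j\ne i}\partial^{\gamma_j}K(t_i-t_j)$. By symmetry, it suffices to prove $S_0=0$.

*Case 1: $\alpha$ is not even.* This always holds when $d=2$. Put $t_1=t_0+\tau b$ with $|b|=1$ and $|\tau|<\min_{j\ge2}|t_j-t_0|$. Then $S_0+S_1$ is $|\tau|^{-\alpha}$ times a meromorphic function of $\tau$, while the other stars are analytic in $\tau$. Since $|\tau|^{-\alpha}$ is not meromorphic at $0$, we get $S_0+S_1=0$ on an open set. The space of distinct tuples is connected, so this holds everywhere. Likewise $S_0+S_2=S_1+S_2=0$, and hence $S_0=0$.

*Case 2: $\alpha$ is even.* Then $d\ge3$ and the stars are rational. Fix $t_0=0$ and distinct nonzero $t_3,\dots,t_n$. Work in $\mathbb C[t_1,t_2]$, with $Q_i=t_i\cdot t_i$. Let $H$ be the product of $|t_1-t_2|^2$ and all $|t_i-t_j|^2$ with $i\in\{1,2\}$ and $j\ge3$.

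No star other than $S_0$ has both $Q_1$ and $Q_2$ in its denominator. For large $k$, therefore,
$$
H^k\cdot(Q_1Q_2)^kS_0\in\mathcal I:=(Q_1^k,Q_2^k).
$$
The radical of $\mathcal I$ is the prime ideal $(Q_1,Q_2)$, which does not contain $H$. Complete intersection ideals in a polynomial ring have no embedded primes [17, §17], so $\mathcal I$ is primary. Thus $(Q_1Q_2)^kS_0$ vanishes in $\mathbb C[t_1]/(Q_1^k)\otimes\mathbb C[t_2]/(Q_2^k)$.

The map $u\mapsto Q_i^ku\bmod Q_i^k$ is injective on the span of the derivatives of $K$ that occur, because these decay at infinity. The tensor product of the two maps is also injective, so $S_0=0$. ∎

## Appendix C. Proof of Proposition 3

Since $s$ is bounded below, $Z$ is the sum of a small white noise and an independent field satisfying Assumption 1. Absorbing this noise into both channels keeps them local and leaves $\nu_c,\nu'_c$ unchanged. We may therefore assume that every $W'g$ is continuous. Let $r$ be a common range.

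**Spectral estimates.** Let $D=B_{NL+r}$, let $\Gamma$ be the covariance of $Z_D$, and let $\nabla$ take differences along the edges of $D$. We claim that
$$
D_{\rm KL}\big(\mathcal N(c,\Gamma)\,\|\,\mathcal N(0,\Gamma)\big)\lesssim|c|^2L^\alpha,\qquad\|\Gamma\|\lesssim L^\beta,\qquad\|\nabla\Gamma\nabla^\top\|=o(L^\beta). \tag{12}
$$
For the first bound, extend $c$ from $D$ by $h=c\,\chi(\cdot/L)$, with a fixed smooth cutoff $\chi$. The divergence is at most a constant times $\int|\hat h|^2/s\lesssim|c|^2L^{d-\beta}$.

For the second, a unit vector $u$ supported in $D$ has $|\hat u|^2\le|D|$. Splitting $\int|\hat u|^2s$ at $|\omega|=1/L$ gives $O(L^\beta)$. For the third, splitting $\int|\hat u|^2|\omega|^2s$ at any fixed radius $\delta$ gives $\delta^2O(L^\beta)+O_\delta(1)$.

**Change of measure.** Let $\mathbb P$ be the law of $(Z_D,Y'_{B_L})$. Reweight it by the density of $\nu_c$ with respect to $\nu_0=\nu_0'$ on $B_L$, evaluated at $Y'_{B_L}$. Call the result $\mathbb Q$. Under $\mathbb Q$, the output has law $\nu_c$ on $B_L$. Data processing through $W$ and (12) give
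$$
D_{\rm KL}(\mathbb Q\,\|\,\mathbb P)\lesssim|c|^2L^\alpha .
$$

Fix a local $g$ depending on $B_\ell$. Let $E_L$ be the average of $g(T^tY')-W'g(T^{Nt}Z)$ over $t\in B_{L-\ell}$. Under $\mathbb P$ and given $Z$, its terms split into a bounded number of independent, centered, bounded families. Hoeffding's lemma gives $\log\mathbb E_{\mathbb P}e^{\lambda E_L}\lesssim\lambda^2L^{-d}$. The entropy inequality then gives $|\mathbb E_{\mathbb Q}E_L|\lesssim|c|L^{-\beta/2}$. Hence, for an independent $\tau$ uniform on $B_L$, and with fields extended by zero outside $D$,
$$
\nu_c(g)=\lim_{L\to\infty}\mathbb E_{\mathbb Q}\,W'g(T^{N\tau}Z). \tag{13}
$$

**Local limit.** Talagrand's inequality [18] bounds the squared quadratic Wasserstein distance to a standard Gaussian by twice the relative entropy. Apply it to $\Gamma^{-1/2}Z_D$ under $\mathbb Q$. It gives a coupling $Z_D=\tilde Z+H$ with $\tilde Z\sim\mathcal N(0,\Gamma)$ and $\mathbb E\,H^\top\Gamma^{-1}H\lesssim|c|^2L^\alpha$. By (12),
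$$
\mathbb E\|H\|^2\lesssim|c|^2L^d,\qquad\mathbb E\|\nabla H\|^2=o(L^d).
$$
Along a subsequence, $(T^{N\tau}\tilde Z,T^{N\tau}H)$ therefore converges in law to a pair $(Z^*,c')$. Here $Z^*\overset d=Z$, and $c'$ is a random constant field with $\mathbb E|c'|^2\le\kappa^2|c|^2$.

The limit is invariant under $N\mathbb Z^d$. Since $Z$ is mixing, the invariant variable $c'$ is independent of $Z^*$. By continuity, (13) becomes $\nu_c=\mathbb E\,\nu'_{c'}$. The law $\nu_c$ is mixing by (W1)–(W3), so it is extreme among stationary laws. Thus $\nu'_{c'}=\nu_c$ a.s., and some such $c'$ has $|c'|\le\kappa|c|$. ∎

## Appendix D. Proof of Proposition 4

We use one parallel step of Glauber dynamics. Give the sites i.i.d. uniform labels, and mark $t$ if its label is the largest in $t+B_\rho$. Resample each marked pixel from its conditional law given its neighbors. This is a local channel, and its output is not a function of $X$.

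Given the marks, a finite window is affected by finitely many moves. No move reads a pixel changed by another, and each move preserves $q_X$. Hence $Y'\overset d=X$.

For even $\beta$, take $s(\omega)=\big(\sum_j(2-2\cos\omega_j)\big)^{-\beta/2}$. All other parts of Assumption 1 hold. Since $1/s$ is a trigonometric polynomial, the field is Markov. The identity channel is responsive and has the same output law as the resampling channel, but $Y'\ne UZ$ for every filter $U$. ∎

## Appendix E. Proof of Proposition 5

The Fourier transform of $(1+|t|^2)^{-\alpha/2}$ on $\mathbb R^d$ is a positive multiple of
$$
\int_0^\infty u^{-\beta/2-1}e^{-u-|\omega|^2/(4u)}\,\mathrm du .
$$
This function is positive, smooth off $0$, and exponentially decaying together with its derivatives. The substitution $u\mapsto\lambda^2u$ gives the required scaling limit. Periodizing and adding $1$ verifies Assumption 1.

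Let $f$ depend on $B$, and put $F^{(n)}_a=\partial_{a_1}\cdots\partial_{a_n}F(0)$ for $a\in B^n$. By (11), the covariance at distance $\tau=LN$ has the asymptotic expansion $\sum_{n\ge1}\eta^nk_n(\tau)/n!$, where
$$
k_n(\tau)=\sum_{a,b\in B^n}F^{(n)}_aF^{(n)}_b\prod_{i=1}^n\big(1+|\tau e_1+a_i-b_i|^2\big)^{-\alpha/2}.
$$
For large $\tau$, each $k_n$ is $\tau^{-n\alpha}$ times a convergent power series in $1/\tau$. The exponents $n\alpha+j$ are distinct because $\alpha$ is irrational. Since the covariance vanishes, each $k_n$ vanishes for large $\tau$, and hence on all of $\mathbb R$.

Continue this identity to $\tau=iy$ with $0\le y<1$. The quadratic belonging to $u=a_i-b_i$ has real part $1-y^2+|u|^2$. As $y\uparrow1$, the factors with $u\ne0$ stay bounded, while those with $u=0$ equal $(1-y^2)^{-\alpha/2}$. Therefore
$$
0=\lim_{y\uparrow1}(1-y^2)^{n\alpha/2}k_n(iy)=\sum_{a\in B^n}\big(F^{(n)}_a\big)^2 .
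$$
This holds for every $n\ge1$. Thus $F$ is constant, and $f$ is a.s. constant. ∎

## References

[1] Y. Zou, H. Zhang, Z. Shen, C. Bao. Unpaired joint distribution modeling via multi-scale image representations. arXiv:2607.08198.

[2] D. Zheng, X. Zhang, K. Ma, C. Bao. Learn from unpaired data for image restoration: a variational Bayes approach. arXiv:2204.10090.

[3] C. Bao, Y. Dang, C. Duan, Y. Jiao, D. Sun. Diffusion based unpaired data learning for inverse problems. arXiv:2609.01370.

[4] G. Meanti, T. Ryckeboer, M. Arbel, J. Mairal. Unsupervised imaging inverse problems with diffusion distribution matching. arXiv:2506.14605.

[5] S. Shrestha, S. Timilsina, H.-S. Nguyen, X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918.

[6] S. Syrota, A. Lopez I Serrano, J. Franck, S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460.

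[7] S. Cao et al. When unpaired sets support shared-corruption calibration: moment geometry and two-sample precision. arXiv:2609.26209.

[8] H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. arXiv:2106.09620.

[9] H. Hälvä, J. So, R. E. Turner, A. Hyvärinen. Identifiable feature learning for spatial data with nonlinear ICA. arXiv:2311.16849.

[10] D. L. Ruderman, W. Bialek. Statistics of natural images: scaling in the woods. *Phys. Rev. Lett.* 73, 1994.

[11] R. L. Dobrushin, P. Major. Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete* 50, 1979.

[12] R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 1958.

[13] T. Ghosh, M. Salo, G. Uhlmann. The Calderón problem for the fractional Schrödinger equation. *Anal. PDE* 13, 2020.

[14] E. Bolthausen, J.-D. Deuschel. Critical large deviations for Gaussian fields in the phase transition regime, I. *Ann. Probab.* 21, 1993.

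[15] M. Belkin, K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.

[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
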